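\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{ex}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\prob}[1]{$1|\mbox{\it resch-LIFO}|#1$}

\title{A single recursion for rescheduling jobs with a LIFO buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A given sequence of $n$ jobs may be reordered, on its way to a single machine, by means of a stack of capacity $S$. Nicosia, Pacifici, Pferschy, Resch and Righini showed that total weighted completion time, maximum lateness and the number of late jobs can then be minimized in strongly polynomial time, and that minimizing the weighted number of late jobs is NP-hard but possible in pseudo-polynomial time. Their proof uses five dynamic programs. We obtain all their running time bounds from one recursion for the optimal cost as a function of the starting time. Their most involved result, the $O(n^5)$ bound for the number of late jobs, follows because a non-decreasing function with values in $\{0,\dots,n\}$ has at most $n$ jumps. For maximum lateness the recursion simplifies, and the running time drops from $O(n^3S)$ to $O(n^2S)$.
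\end{abstract}

\section{Introduction}\label{sec:intro}

Jobs often reach a machine in an order that was fixed at an earlier production stage, and the handling equipment allows only limited changes to it. Here the equipment is a stack beside a conveyor. A job can be put on the stack so that later jobs overtake it, and stacked jobs return to the conveyor in Last-In-First-Out (LIFO) order. The task is to find the best sequence that can be produced in this way.

The model goes back to \citet{N19}, and its complexity was settled by \citet{N21}. With $n$ jobs and stack capacity $S\le n$, they minimize total weighted completion time and maximum lateness in $O(n^3S)$ time, and the number of late jobs in $O(n^4S)$ time. For the weighted number of late jobs they show NP-hardness and, for integer data, give an $O(n^3SP)$ and an $O(n^3SW)$ algorithm, where $P$ is the total processing time and $W$ the total weight.

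Each of these five bounds has its own dynamic program. The difficult one is that for the number of late jobs, where the best order of a subsequence depends on its starting time. It works with the $q$-th largest lateness for every $q$, a dominance relation between rearrangements, and unions of multi-sets whose entries may come from different schedules. The $O(n^3SP)$ program is much plainer, since it includes the starting time in the state. As its authors remark, however, it remains pseudo-polynomial for unit weights.

We show that a recursion of this plain kind is enough for all five bounds. It is proved once, for a fixed starting time, and then read as an identity between functions of that time. What remains for each objective is to see that these functions have short descriptions, and this has nothing to do with the stack. For weighted completion time and maximum lateness they are affine with known slope. For late jobs they are monotone and take few values. No order statistics, dominance argument or separate initialization is needed, and the variant in which only some jobs may be moved is covered at the same time. We also split a schedule at its \emph{last} job, whereas \citet{N21} split at the job that arrives first. This saves a factor $n$ for maximum lateness.

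The tools are classical. Splitting a stack permutation into two independent ones is standard \citep[Section~2.2.1]{K68}, and recursions over job intervals and starting times are familiar from \citet{L77}. Storing the value function of a dynamic program by its steps goes back at least to \citet{NU69}, and \citet{GLW12} use breakpoints to turn a pseudo-polynomial scheduling algorithm into a polynomial one. For the weighted number of late jobs in the LIFO model, \citet{PRR23} give integer programs, a branch-and-bound method and a further pseudo-polynomial dynamic program that uses dominance criteria. This description rests on their abstract. Keeping only the jumps of a function is a form of dominance, so our algorithm for that case may be close to theirs. What we offer is the short common proof and the better bound for maximum lateness.

Section~\ref{sec:model} states the problem and proves the recursion. Sections~\ref{sec:wc} to~\ref{sec:wu} apply it to the objectives in turn, and Section~\ref{sec:conc} concludes. The proof for the number of late jobs consists of Sections~\ref{sec:model} and~\ref{sec:u} alone.

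\section{Problem statement}\label{sec:model}

Each job $j\in J=\{1,\dots,n\}$ has a processing time $p_j$, a weight $w_j$ and a due date $d_j$, all nonnegative integers. We write $P(i,j)=\sum_{h=i}^j p_h$ and $W(i,j)=\sum_{h=i}^j w_h$, with empty sums equal to $0$, and $P=P(1,n)$, $W=W(1,n)$. We are also given a capacity $S$, with $1\le S\le n$ without loss of generality, and a set $\Omega\subseteq J$ of movable jobs. The basic problem has $\Omega=J$, but all algorithms below work for every $\Omega$. Running times count arithmetic operations and comparisons.

\begin{defi}\label{def:run}
In a \emph{run} with capacity $\ell$, the jobs $i,\dots,j$ arrive in increasing order at an empty stack. An arriving job is either sent to the machine or pushed on the stack. Pushing is allowed only if the job is in $\Omega$ and the stack holds fewer than $\ell$ jobs. At any time the top job may be popped and sent to the machine. The run ends when all jobs have been sent. We denote by $\F(i,j,\ell)$ the set of orders in which they can be sent. For every integer $\ell$, the set $\F(i,i-1,\ell)$ consists of the empty order.
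\end{defi}

The feasible schedules are the orders in $\F(1,n,S)$, processed from time $0$ without idle time. \citet{N21} describe the same set by \emph{moves}: job $h$ performs the move $h\to h'$ if $h'>h$ is the last job to arrive before $h$ is popped. The LIFO rule says that two moves are disjoint or nested, and the capacity bounds the depth of nesting. (A job popped before any further arrival could have been sent directly.)

Let $C_j$ be the completion time of job $j$. Its lateness is $L_j=C_j-d_j$, and $U_j=[C_j>d_j]$, where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. The problem of minimizing an objective $f$ over the feasible schedules is denoted by \prob{f}.

\subsection{Dynamic programming}\label{sec:dp}

For $i\le j$, the candidates for the last position are
\[
K(i,j,0)=\{j\},\qquad K(i,j,\ell)=\{j\}\cup\{k\in\Omega: i\le k<j\}\quad\text{for }\ell\ge1 .
\]

\begin{obs}\label{obs:split}
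For $i\le j$ and $\ell\ge0$, the orders in $\F(i,j,\ell)$ are exactly the concatenations $\langle\pi,\rho,k\rangle$ with
\[
k\in K(i,j,\ell),\qquad \pi\in\F(i,k-1,\ell),\qquad \rho\in\F(k+1,j,\ell-1).
\]
\end{obs}

\begin{proof}
To obtain such an order, produce $\pi$, push $k$, produce $\rho$ using the places above $k$, and pop $k$. If $k=j$, send it directly instead.

Conversely, let $k$ be the last job sent in a run. If $k=j$, omitting it from the run gives $\pi$, and $\rho$ is empty. If $k<j$, then $k$ was pushed, so $k\in K(i,j,\ell)$. Nothing lay below $k$, since such a job would be sent after it. Hence $i,\dots,k-1$ were all sent before $k$ was pushed, and $k+1,\dots,j$ were handled with the $\ell-1$ places above $k$.
\end{proof}

Each of our objectives combines job costs $\phi_j(C_j)$ by an operation $\oplus$, which is either addition or maximum. For real $t$, let $V_{i,j,\ell}(t)$ be the minimum cost of an order in $\F(i,j,\ell)$ that starts at time $t$. The empty order costs $0$ under addition and $-\infty$ under maximum, which defines $V_{i,i-1,\ell}$.

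If $\langle\pi,\rho,k\rangle$ starts at $t$, then $\rho$ starts at $t+P(i,k-1)$ and $k$ completes at $t+P(i,j)$, whatever $\pi$ and $\rho$ are. As $\oplus$ is monotone, $\pi$ and $\rho$ can be optimized separately. So, for $i\le j$, $\ell\ge 0$ and every $t$,
\begin{equation}\label{eq:rec}
V_{i,j,\ell}(t)=\min_{k\in K(i,j,\ell)}\Big\{V_{i,k-1,\ell}(t)\,\oplus\,V_{k+1,j,\ell-1}\big(t+P(i,k-1)\big)\,\oplus\,\phi_k\big(t+P(i,j)\big)\Big\}.
\end{equation}
Computing these functions by increasing $j-i$ involves $O(n^3S)$ quadruples $(i,j,\ell,k)$. The optimal value is $V_{1,n,S}(0)$.

To recover an optimal schedule, start from $(i,j,\ell,t)=(1,n,S,0)$, find a minimizing $k$ in~\eqref{eq:rec}, and continue with the two subproblems at their starting times. Each step places one job, so this takes $O(n^2)$ evaluations of stored functions. That is within all bounds below.

\section{Total weighted completion time}\label{sec:wc}

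Take $\phi_j(t)=w_jt$ with addition. Starting at $t$ instead of $0$ adds $tW(i,j)$ to the cost of every order of $i,\dots,j$. Hence $V_{i,j,\ell}(t)=V_{i,j,\ell}(0)+tW(i,j)$. We store only $V_{i,j,\ell}(0)$ and use~\eqref{eq:rec} only at $t=0$, in constant time per quadruple. This proves the first bound.

\begin{thm}\label{thm:wc}
An optimal schedule for \prob{\sum w_jC_j} can be found in time $O(n^3S)\subseteq O(n^4)$.
\end{thm}

\section{Maximum of regular functions}\label{sec:max}

\subsection{Maximum lateness}

Take $\phi_j(t)=t-d_j$ with maximum. Now $V_{i,j,\ell}(t)=V_{i,j,\ell}(0)+t$, and the known bound $O(n^3S)$ follows as in Section~\ref{sec:wc}.

To improve it, put $\lambda(i,j,\ell)=V_{i,j,\ell}(P(1,i-1))$. At $t=P(1,i-1)$, Recursion~\eqref{eq:rec} reads
\begin{equation}\label{eq:lambda}
\lambda(i,j,\ell)=\min_{k\in K(i,j,\ell)}\max\{\lambda(i,k-1,\ell),\,g(k,j,\ell)\},
\end{equation}
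where $g(k,j,\ell)=\max\{\lambda(k+1,j,\ell-1)-p_k,\ P(1,j)-d_k\}$ does not depend on $i$. Omitting the job of highest index from a run delays no other job. Therefore
\[
\lambda(i,k-1,\ell)\le\lambda(i,j-1,\ell)\le\lambda(i,j,\ell)\qquad\text{for } i\le k\le j .
\]
Taking the maximum with $\lambda(i,j-1,\ell)$ on both sides of~\eqref{eq:lambda} thus gives
\[
\lambda(i,j,\ell)=\max\Big\{\lambda(i,j-1,\ell),\ \min_{k\in K(i,j,\ell)}g(k,j,\ell)\Big\}.
\]
Proceed by increasing $\ell$, then by increasing $j$, and let $i$ run from $j$ down to $1$. Each step adds at most one candidate to the inner minimum, so each value of $\lambda$ takes constant time.

\begin{thm}\label{thm:lmax}
An optimal schedule for \prob{L_{\max}} can be found in time $O(n^2S)\subseteq O(n^3)$.
\end{thm}

\subsection{Extension to regular functions}

The gain carries over to $\Phi_{\max}=\max_j\phi_j(C_j)$, for non-decreasing $\phi_j$, through the binary search of \citet[Section~4.2]{N21}. We assume that the $\phi_j$ take integer values at integer times, which is implicit in their count of search steps.

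The optimum lies between $\alpha=\max_j\phi_j(p_j)$ and the cost $\omega=\max_j\phi_j(P(1,j))$ of the initial order. For an integer $y\in[\alpha,\omega]$, let the deadline $d_j$ be the largest integer $t\le P$ with $\phi_j(t)\le y$. It exists because $t=p_j$ qualifies. A schedule has $\Phi_{\max}\le y$ exactly when it has $L_{\max}\le0$ for these deadlines, so Theorem~\ref{thm:lmax} decides each step of a binary search on $y$.

\begin{thm}\label{thm:phi}
Let the $\phi_j$ be non-decreasing and integer-valued at integer times. If $\alpha$ and $\omega$ are given and a deadline can be computed in time $c$, then an optimal schedule for \prob{\Phi_{\max}} can be found in time $O((nc+n^2S)\log(\omega-\alpha+2))$.
\end{thm}

\section{Number of late jobs}\label{sec:u}

Take $\phi_j(t)=[t>d_j]$ with addition. Call a function a \emph{staircase} if it has the form
\[
t\mapsto\sum_{q=1}^m c_q\,[t>b_q],\qquad m\ge0,\quad b_1<\dots<b_m,\quad c_1,\dots,c_m>0 .
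\]
We store it as the sorted list of its $m$ jumps $(b_q,c_q)$.

\begin{obs}\label{obs:stairs}
If $f$ and $g$ are staircases with at most $N\ge1$ jumps each, then any translate $t\mapsto f(t+a)$, the sum $f+g$ and the minimum $\min\{f,g\}$ are staircases, and each can be computed in $O(N)$ time.
\end{obs}

\begin{proof}
For the translate, subtract $a$ from all jump positions. For the other two, merge the two lists. The merged positions cut the line into intervals, open on the left, on which both $f$ and $g$ are constant. So $f+g$ and $\min\{f,g\}$ are constant on each interval. They are also non-decreasing and vanish on the first interval. One scan finds their values and records the positions where they increase.
\end{proof}

Recursion~\eqref{eq:rec} starts from the zero function and the staircases $\phi_k$, and it applies a constant number of these operations per quadruple. Every function formed on the way is therefore a staircase. Its values lie in $\{0,\dots,n\}$, because the three terms added in~\eqref{eq:rec} count late jobs in disjoint sets. Hence it has at most $n$ jumps, and each of the $O(n^3S)$ quadruples takes $O(n)$ time. We have proved the following.

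\begin{thm}\label{thm:u}
An optimal schedule for \prob{\sum U_j} can be found in time $O(n^4S)\subseteq O(n^5)$.
\end{thm}

Like Theorems~\ref{thm:wc} and~\ref{thm:lmax}, this makes no use of the integrality of the data.

\begin{ex}
Let $S=1$, $p=(5,10)$ and $d=(10,30)$, with both jobs movable. These are the last two jobs of the example in \citet[Section~5.1]{N21}. Started at $t$, the order $\langle1,2\rangle$ costs $[t>5]+[t>15]$ and the order $\langle2,1\rangle$ costs $[t>-5]+[t>20]$. Hence $V_{1,2,1}(t)=[t>5]+[t>20]$. No single order attains this function. That needs no attention in the proof, since \eqref{eq:rec} holds for each $t$ separately.
\end{ex}

For comparison, the state $s(i,j,m,\ell)$ of \citet{N21} equals $P(1,i-1)-\max\{t:V_{i,j,\ell}(t)\le m\}$. Their program thus holds the same information as ours, but it is derived in terms of the inverse of $V_{i,j,\ell}$. Its multi-sets and order statistics are what the addition in~\eqref{eq:rec} becomes under this inversion.

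\section{Weighted number of late jobs}\label{sec:wu}

For hardness we use the jobs constructed by \citet[Section~6]{N21}, but reduce from the ordinary {\sc Partition} problem.\footnote{They use the equal-cardinality version with $S=n/2$, but the construction does not enforce equal cardinalities: for the numbers $1,1,1,3$ the initial order already meets the target.} Given positive integers $a_1,\dots,a_n$ with sum $2Q$, it asks whether some of them sum to $Q$. It is NP-complete \citep{K72}.

\begin{thm}
Problem \prob{\sum w_jU_j} is NP-hard for data encoded in binary, already for $\Omega=J$.
\end{thm}

\begin{proof}
Let $p_j=w_j=a_j$, $d_j=Q$ and $S=n$. In any schedule the on-time jobs have total length at most $Q$. If the late jobs weigh at most $Q$, this length is exactly $Q$. Conversely, given a set of jobs of total length $Q$, send these directly, push all others, and empty the stack at the end. The late jobs then weigh $Q$.
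\end{proof}

For the algorithm, proceed as in Section~\ref{sec:u} with $\phi_j(t)=w_j[t>d_j]$. Only the count of jumps changes. We may assume $P,W\ge1$, since otherwise every schedule costs $0$. We may also assume $d_j\le P$, since all jobs of a feasible schedule complete by time $P$.

Every staircase formed now has its values in $\{0,\dots,W\}$, so it has at most $W$ jumps. It is also a minimum of finitely many sums of terms $w_h[t+C>d_h]$ with $C\in\{0,\dots,P\}$. Hence it jumps only at integers $d_h-C\in[-P,P]$, that is, at most $2P+1$ times. By Observation~\ref{obs:stairs}, one algorithm meets both pseudo-polynomial bounds.

\begin{thm}
For integer data with $B=\min\{P,W\}\ge1$, an optimal schedule for \prob{\sum w_jU_j} can be found in time $O(n^3SB)\subseteq O(n^4B)$.
\end{thm}

\section{Conclusions}\label{sec:conc}

The running time bounds of \citet{N21} need one fact about the stack: the last job sent splits a run into two independent runs. Each objective then contributes only the size of its optimal cost function, which is one number for weighted completion time and maximum lateness, at most $n$ jumps for the number of late jobs, and $O(\min\{P,W\})$ jumps in the weighted case.

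For maximum lateness, the search for the last job could moreover be shared among all subsequences with the same right end. We do not know whether a similar saving is possible for the number of late jobs.

\begin{thebibliography}{9}

\bibitem[Gafarov et~al.(2012)]{GLW12}
Gafarov ER, Lazarev AA, Werner F (2012) Transforming a pseudo-polynomial algorithm for the single machine total tardiness maximization problem into a polynomial one. Annals of Operations Research 196(1):247--261

\bibitem[Karp(1972)]{K72}
Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of Computer Computations, Plenum Press, pp 85--103

\bibitem[Knuth(1968)]{K68}
Knuth DE (1968) The Art of Computer Programming, Vol.~1: Fundamental Algorithms. Addison-Wesley

\bibitem[Lawler(1977)]{L77}
Lawler EL (1977) A ``pseudopolynomial'' algorithm for sequencing jobs to minimize total tardiness. Annals of Discrete Mathematics 1:331--342

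\bibitem[Nemhauser and Ullmann(1969)]{NU69}
Nemhauser GL, Ullmann Z (1969) Discrete dynamic programming and capital allocation. Management Science 15(9):494--505

\bibitem[Nicosia et~al.(2019)]{N19}
Nicosia G, Pacifici A, Pferschy U, Polimeno E, Righini G (2019) Optimally rescheduling jobs under LIFO constraints. In: Proceedings of the 17th Cologne-Twente Workshop on Graphs and Combinatorial Optimization, pp 107--110

\bibitem[Nicosia et~al.(2021)]{N21}
Nicosia G, Pacifici A, Pferschy U, Resch J, Righini G (2021) Optimally rescheduling jobs with a Last-In-First-Out buffer. Journal of Scheduling 24(6):663--680. Section numbers and comments refer to the preprint arXiv:2106.15901

\bibitem[Pferschy et~al.(2023)]{PRR23}
Pferschy U, Resch J, Righini G (2023) Algorithms for rescheduling jobs with a LIFO buffer to minimize the weighted number of late jobs. Journal of Scheduling 26, doi:10.1007/s10951-022-00751-9

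\end{thebibliography}

\end{document}
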